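# An Exponential Separation Between Ratio and Reward Maximization under Linear Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing the ratio of long-run average reward to long-run average cost reduces to solving ordinary Markov decision processes (MDPs) while searching over one scalar. This paper shows that the scalar can be exponentially expensive under function approximation. We study deterministic, noiseless cost-aware MDPs that have $A$ actions, return to a reference state every $H$ steps, and have an optimal action value function linear in $d$ known features. If the cost is constant or the optimal ratio is given, $d+1$ simulator queries suffice. For $A=\Theta(d)$ and $H\ge 2d^2$, we construct instances on which finding a $1/10$-optimal policy takes $2^{\Omega(d)}$ queries. Their transitions and costs are known, their costs are within $2^{-d}$ of a constant, and their optimal ratio is known to within $2^{-d}$. With cycle costs normalized, we show that the logarithm of the minimax query complexity is $\min\{d,A,\sqrt H\}$ up to logarithmic factors, once this minimum exceeds a constant. We also show that the worst-case dependence on the number of bits in the costs is singly exponential.

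## 1. Introduction

Many sequential decision problems ask for the best return per unit of time, energy, or risk. Suttle et al. (2021) model such problems as cost-aware MDPs (CAMDPs) and solve them with cost-aware relative value iteration (CARVI) Q-learning. This reinforcement learning (RL) algorithm runs Q-learning on an auxiliary MDP with reward $r-\rho c$, while slowly moving $\rho$ toward the optimal ratio $\rho^*$. It is formulated for general function approximators, and its convergence to the optimal pair $(Q^*,\rho^*)$ is proved for tables. Finite-time analysis is left open.

One might expect guarantees for ordinary MDPs to carry over to CAMDPs at a small price, since the outer search is one-dimensional and monotone. We test this expectation in a very favorable setting: the system is deterministic, observations are exact, and $Q^*$ lies in the span of known features. Reward maximization is easy here (Wen & Van Roy, 2017). Ratio maximization turns out to be hard for every algorithm.

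**Contribution.** Our results concern deterministic CAMDPs with cycles of fixed length $H$, normalized cycle costs, and linearly realizable $Q^*$. The main one is a lower bound (Theorem 1). For a universal constant $C$, whenever $d\ge CA$ and $H\ge2d^2$, finding a $1/10$-optimal policy requires more than
$$
n(d,A):=\frac14\max\Big\{8,\ \frac{d}{CA\log^2(d/A)}\Big\}^{A}\tag{1}
$$
queries. With constant costs, $d+1$ queries suffice. The lower bound survives a perturbation that makes every policy ergodic. Thus, if realizability replaces the tabular assumption of Suttle et al. (2021), no algorithm has a finite-time guarantee polynomial in $d$, $A$, and $H$.

We then show that the construction is nearly extremal. Upper bounds in $d$, $A$, and $H$ match it up to logarithmic factors in the exponent (Theorem 2 and Corollary 2). Finally, we give an algorithm that uses $2^B\,\mathrm{poly}(d,H,\log A,\log|\mathcal S|)$ queries when costs are multiples of $2^{-B}$ (Theorem 3), while our instances require $2^{\Omega(B)}$. The difficulty therefore depends on the denominator taking many values.

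**Related Work.** The scalar reduction goes back at least to Dinkelbach (1967), and Ren & Krogh (2005) study MDPs with fractional costs. Yu et al. (2025) prove tabular convergence results for the closely related semi-Markov model.

For deterministic finite-horizon systems with linear $Q^*$, Wen & Van Roy (2017) bound the number of suboptimal episodes by the dimension. The finite-horizon lower bounds closest to ours avoid this result by using approximation error (Du et al., 2020) or random rewards. With random rewards, Weisz et al. (2021a) prove a bound of $2^{\Omega(\min\{d,H\})}$ using exponentially many actions. Weisz et al. (2022) prove $2^{\Omega(\min\{d^{1/4},\sqrt H\})}$ using polynomially many. Our bound uses neither noise nor approximation error, and its exponent is linear in $d$ with $O(d)$ actions. Weisz et al. (2021b) give a deterministic lower bound for total-cost problems with linear state values, but with no bound on the episode length. They also introduce TensorPlan, whose polynomial constraints we use in Theorem 2.

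From Weisz et al. (2021a; 2022) we borrow the idea of making the dependence of values on a hidden parameter decay along every path. They conceal the remaining dependence in reward noise. Our new ingredient is to generate it with no hidden data at all, by encoding the parameter in $\rho^*$ and using rewards and costs as a proper scoring rule (Brier, 1950; Savage, 1971). We know of no earlier exponential separation between the two objectives on deterministic systems with a fixed cycle length.

## 2. Background and Model

This section defines the problem and records the cases in which it is easy. All state and action spaces are finite, $\mathcal A=[A]=\{1,\dots,A\}$, and $A,d\ge2$.

**Cost-Aware MDP.** A CAMDP $(\mathcal S,\mathcal A,p,r,c)$ has strictly positive rewards and costs. The ratio $\rho(\pi)$ of a stationary, possibly randomized policy is its long-run average reward divided by its long-run average cost. We write $\rho^*=\max_\pi\rho(\pi)$ and call $\pi$ *$\epsilon$-optimal* if $\rho(\pi)\ge\rho^*-\epsilon$.

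**Definition 1** (Layered CAMDP)**.** *A CAMDP is layered with cycle length $H$ if $\mathcal S$ is partitioned into layers $\mathcal S_0=\{s_{\rm ref}\},\mathcal S_1,\dots,\mathcal S_{H-1}$, and each pair $(s,a)$ in layer $h$ leads deterministically to a state $s'$ in layer $h+1 \bmod H$. A cycle is an $H$-step path from $s_{\rm ref}$.*

In a layered CAMDP, $\rho(\pi)$ is the expected reward of a cycle divided by its expected cost. For $\rho\in\mathbb R$, define
$$
Q^\rho(s,a)=r(s,a)-\rho\,c(s,a)+V^\rho(s'),\qquad V^\rho(s)=\max_aQ^\rho(s,a),\tag{2}
$$
where the term $V^\rho(s')$ is omitted in the last layer. Then $V^\rho(s_{\rm ref})/H$ is the optimal average reward of the auxiliary MDP. It is strictly decreasing in $\rho$ and vanishes at $\rho^*$. Hence $Q^*:=Q^{\rho^*}$ solves the average-reward optimality equation with $V^*(s_{\rm ref})=0$. It is the fixed point sought by CARVI Q-learning, and its greedy policies are optimal.

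**Assumption 1.** *The CAMDP is layered, every cycle has total cost in $[1,2]$, and $\rho^*\le1$.*

**Assumption 2.** *There are features $\phi(s,a)\in[-2,2]^d$ and a vector $\omega^*\in[-2,2]^d$ with $Q^*(s,a)=\phi(s,a)^\top\omega^*$ for all $(s,a)$.*

**Query Model.** An agent knows the layers and all features. A query at any pair $(s,a)$ returns $r(s,a)$, $c(s,a)$, and $s'$ exactly. The agent may randomize, queries adaptively, and finally outputs a policy. Computation is free. An online RL algorithm is such an agent, with one query per timestep.

The following baseline adapts the constraint propagation argument of Wen & Van Roy (2017).

**Proposition 1.** *Under Assumptions 1 and 2, an optimal policy can be found with at most $d+1$ queries in each of these cases: (a) $\rho^*$ is given; (b) $c$ is constant; (c) $Q^\rho$ is linear in $\phi$ for all $\rho$ in a given interval containing $\rho^*$.*

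## 3. Construction

In this section we build CAMDPs $\mathcal M_w$ indexed by a hidden binary vector $w$. Each cycle has a search stage followed by a report stage. The search stage makes values depend less and less on $w$, while rarely revealing anything about it. The report stage is the same in all instances, yet its optimal policy at $\rho^*$ spells out $w$. All proofs are in the appendix.

**Hidden Parameter.** We identify binary vectors with their supports. Set
$$
\kappa=\Big\lfloor \frac d{4A}\Big\rfloor,\qquad \ell=\lceil\log_2\kappa\rceil+2,\qquad \sigma=\frac{\kappa}{5500\,\ell^2},\qquad \eta=2^{-d}.
$$
Let $d\ge CA$ and $H\ge2d^2$. We take the universal constant $C$ large enough that $\sigma\ge8$, $\sigma^2\ge32\kappa$, $\eta\le1/64$, and $\sigma^A/4\ge n(d,A)$. Constants are not optimized.

**Lemma 1.** *There are integers $A\le k\le m\le\kappa A$ and a nonempty family $W\subset\{0,1\}^m$ of vectors of weight $k$ with the following properties.*

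*(a) If $w$ is uniform on $W$, then $\Pr(J\subset w)\le\sigma^{-|J|}$ for every $J\subset[m]$.*

*(b) If $u\in[0,\tau]^m$ has fewer than $A$ nonzero entries, there is $u'\in[0,\tau/2]^m$ such that $(u-u')^\top w$ is constant on $W$.*

We encode $x\in\{0,1\}^m$ by the number
$$
t(x)=1+\eta\sum_{j=1}^m4^{-j}x_j\in[1,1+\eta/3].
$$

**Search Stage.** The states in layer $h$ are the action sequences of length $h$. Let $N=H-m-1$. Since $m\le d/4$, we have $N\ge4dm$.

Each state in layers $1,\dots,N+1$ has a scale $\tau$ and a *label* $f(x)=b+u^\top x$ with $u\in[0,\tau]^m$. In layer 1 these are
$$
\tau_0=\frac1{4k},\qquad f_0(x)=-\frac14+\sum_{j=1}^m\big(\tau_0-\eta4^{-j}\big)x_j ,
$$
so that $f_0(w)=1-t(w)$ on $W$. A state $s$ in layers $1,\dots,N$ passes labels to its successors by one of two rules.

- *Deletion.* If $u$ has at least $A$ nonzero entries, let $J_s$ contain the first $A$ of their indices. Action $a$ sets to zero the coefficient with the $a$th index in $J_s$.
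- *Halving.* Otherwise, every action replaces $(u,\tau)$ by $(u',\tau/2)$ from Lemma 1(b), and adjusts $b$ so that the label is unchanged on $W$.

At a deletion state, define the *bonus* $\Delta_s(w)=\min_{j\in J_s}u_jw_j$. At all other states, let $\Delta_s(w)=0$. If $s$ has label $f$ and its successors have labels $f^1,\dots,f^A$, then both rules give
$$
f(w)=\Delta_s(w)+\max_af^a(w),\qquad w\in W.\tag{3}
$$
We call the label reached in layer $N+1$ the *final label*.

**Lemma 2.** *Along every cycle, the deleted coefficients sum to at most $\kappa/2$, and each label takes values in $[-\frac12-\eta,0]$ on $W$. On all of $\{0,1\}^m$, the final label varies by less than $\eta^216^{-m}/4$ and takes values in $[-\frac12-2\eta,\,-\frac7{32}+\eta]$.*

**Report Stage.** In the last $m$ layers the agent chooses bits $x_m,x_{m-1},\dots,x_1$, in this order. Action 1 chooses the bit 1, and all other actions choose 0. Outside the last layer, the rewards and costs of $\mathcal M_w$ are
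$$
r(s,a)=\frac1{8H}+\Delta_{s'}(w),\qquad c(s,a)=\frac1H .
$$
In the last layer, with final label $f$ and completed report $x$, they are
$$
r(s,a)=2t(x)-1+f(x)-\frac{H-1}{8H},\qquad c(s,a)=t(x)^2-\frac{H-1}{H}.
$$
All rewards are positive by Lemma 2, and only the bonuses depend on $w$. A cycle has cost $t(x)^2\in[1,1+\eta]$. Apart from bonuses, its total auxiliary reward is
$$
\Phi_f^\rho(x)=2t(x)-1+f(x)-\rho\,t(x)^2 .
$$
At $\rho=1/t(w)$ this becomes a quadratic scoring rule:
$$
\Phi_f^{\rho}(x)=t(w)-1+f(x)-\frac{(t(x)-t(w))^2}{t(w)}.\tag{4}
$$
The final label is too flat to change the best report, so the optimal policy reports $x=w$ and collects $f(w)$. This is what gives exact realizability.

**Lemma 3.** *The optimal ratio of $\mathcal M_w$ is $1/t(w)$. There are features $\phi(s,a)\in[-2,2]^d$, independent of $w$ and including the constant 1, with the following property. For every $w\in W$ and every $\rho$ in some neighborhood of $1/t(w)$, the function $Q^\rho$ of $\mathcal M_w$ equals $\phi^\top\omega$ for some $\omega\in[-2,2]^d$.*

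The neighborhood depends on $w$, so Proposition 1(c) does not apply.

## 4. Complexity Analysis

This section states the lower bound and then examines how much larger it could be.

**Lower Bound.** A bonus is nonzero only if $J_s\subset w$, which is rare by Lemma 1(a). By Lemma 2, a policy that collects too little bonus is far from optimal. Together these facts give our main result.

**Theorem 1.** *Let $A\ge2$, $d\ge CA$, and $H\ge2d^2$. The CAMDPs $\{\mathcal M_w\}_{w\in W}$ satisfy Assumptions 1 and 2 and have the same transitions, costs, and features. They satisfy*
$$
\frac1H\le c(s,a)\le\frac1H+2^{-d},\qquad 1-2^{-d}\le\rho^*\le1 .
$$
*For every agent that makes at most $n(d,A)$ queries, there is $w\in W$ for which its output is $1/10$-optimal with probability at most $1/2$.*

The periodicity of these instances plays no role in the bound.

**Corollary 1.** *Modify each $\mathcal M_w$ so that the last layer leads to a uniformly random state with probability $\xi$, and to $s_{\rm ref}$ otherwise. For all sufficiently small $\xi>0$, every stationary policy induces an irreducible, aperiodic chain, the optimal relative action value functions at the optimal ratio are linear in $\phi$, and the query bound of Theorem 1 holds.*

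**Remark.** The derivation of CARVI Q-learning uses the sign of the optimal auxiliary average reward to compare $\rho$ with $\rho^*$ (Suttle et al., 2021, Lemma 3). On our instances, binary search with at most $m\le d$ such comparisons would identify $w$. A procedure that always returns the correct sign therefore needs more than $n(d,A)/d$ queries in the worst case. None of this conflicts with asymptotic convergence in the tabular case.

**Upper Bounds.** The next theorem limits what any construction can achieve. Part (a) adapts TensorPlan by treating $\rho$ as an additional unknown. Part (b) is fitted value iteration with multi-step lookahead.

**Theorem 2.** *Under Assumptions 1 and 2:*

*(a) an optimal policy can be found with $H\binom{d+A+1}{A}$ queries;*

*(b) for $\epsilon\in(0,1)$, an $\epsilon$-optimal policy can be found with $O\big(\epsilon^{-1}Ad^2H^2\exp(2\sqrt{H\log A\log d})\big)$ queries.*

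Let $\mathsf N(d,A,H)$ be the smallest query budget with which some agent finds a $1/10$-optimal policy with probability at least $2/3$ on every instance satisfying Assumptions 1 and 2.

**Corollary 2.** *If $d\ge CA$ and $H\ge2d^2$, then*
$$
\frac14\Big(\frac{d}{CA\log^2(d/A)}\Big)^A\le \mathsf N(d,A,H)\le H\Big(\frac{6d}{A}\Big)^A .
$$
*For all $d,A,H$ such that $\mu=\min\{d,A,\sqrt H\}$ exceeds a universal constant,*
$$
2^{\Omega(\mu)}\le \mathsf N(d,A,H)\le(dAH)^{O(\mu)} .
$$

Our construction uses finely spaced costs. The last result explains why.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and all costs are multiples of $2^{-B}$, for a given integer $B\ge0$. Then an optimal policy can be found with $O\big(2^Bd^2H^3(d\log A+\log|\mathcal S|)\big)$ queries.*

**Remark.** In Theorem 1, take $A=\lfloor d/C\rfloor$ and let $H$ be the power of two in $[2d^2,4d^2)$. All costs are then multiples of $2^{-B}$ with $B=3d$, and $\log|\mathcal S|\le H\log A$. The lower bound is $2^{\Omega(B)}$, while every factor in Theorem 3 other than $2^B$ is polynomial in $B$. Exponential dependence on $B$ is therefore necessary.

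## 5. Conclusion

For deterministic layered CAMDPs with linearly realizable $Q^*$, passing from a constant cost to a known, nearly constant cost can raise the query complexity from $d+1$ to $2^{\Omega(d)}$. Polynomial guarantees for cost-aware RL with features therefore need more than realizability at the optimal ratio. In this model, it is enough to have realizability on a known interval of ratios, a bounded number of actions, or coarsely quantized costs with $\log|\mathcal S|$ polynomially bounded. Our upper bounds count only queries, and we leave open the computational complexity of the last two cases.

## References

Abounadi, J., Bertsekas, D., and Borkar, V. S. Learning algorithms for Markov decision processes with average cost. *SIAM Journal on Control and Optimization*, 2001.

Alweiss, R., Lovett, S., Wu, K., and Zhang, J. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.

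Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

Brier, G. W. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 1950.

Dinkelbach, W. On nonlinear fractional programming. *Management Science*, 1967.

Du, S. S., Kakade, S. M., Wang, R., and Yang, L. F. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*, 2020.

Feldman, J., Malkin, T., Servedio, R. A., Stein, C., and Wainwright, M. J. LP decoding corrects a constant fraction of errors. *IEEE Transactions on Information Theory*, 2007.

Ren, Z. and Krogh, B. H. Markov decision processes with fractional costs. *IEEE Transactions on Automatic Control*, 2005.

Savage, L. J. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 1971.

Suttle, W. A., Zhang, K., Yang, Z., Kraemer, D. N., and Liu, J. Reinforcement learning for cost-aware Markov decision processes. In *ICML*, 2021.

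Weisz, G., Amortila, P., and Szepesvári, C. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In *ALT*, 2021a.

Weisz, G., Amortila, P., Janzer, B., Abbasi-Yadkori, Y., Jiang, N., and Szepesvári, C. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. In *COLT*, 2021b.

Weisz, G., Szepesvári, C., and György, A. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. In *ALT*, 2022.

Wen, Z. and Van Roy, B. Efficient reinforcement learning in deterministic systems with value function generalization. *Mathematics of Operations Research*, 2017.

Yu, H., Wan, Y., and Sutton, R. S. Average-reward reinforcement learning in semi-Markov decision processes via relative value iteration. arXiv:2512.06218, 2025.

## Appendix: Proofs

### A.1. Proof of Proposition 1

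Scan the state-action pairs in order of decreasing layer. Keep a pair if its feature is not in the span of those already kept, and query the at most $d$ kept pairs. Each feature in layer $h$ is a unique linear combination of kept features, and these come from layers $h$ and later.

Define functions $q_{s,a}(\rho)$ backward through the layers. At a kept pair, set
$$
q_{s,a}(\rho)=r(s,a)-\rho\,c(s,a)+\max_{a'}q_{s',a'}(\rho),\tag{5}
$$
omitting the maximum in the last layer. At any other pair, use the linear combination that expresses its feature. By induction, $q_{s,a}(\rho)=Q^\rho(s,a)$ for all $(s,a)$ whenever $Q^\rho$ is linear in $\phi$.

This proves (a). In case (c), $\rho^*$ is the unique zero of $\max_aq_{s_{\rm ref},a}$ in the given interval. In case (b), $Q^0=Q^*+\rho^*c\,(H-h)$ in layer $h$. Thus $Q^0$ has the same greedy policies as $Q^*$, and it is linear once we append the feature $H-h$. Apply the procedure with $\rho=0$. ∎

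### A.2. Proof of Lemma 1

The second step below follows the dual witness argument of Feldman et al. (2007). The last step is the standard extraction of a spread family (Alweiss et al., 2021). Let $M=\kappa A$, $D=5\ell$, $L=55A$, and $k_0=LD^2$, so that $M/k_0=4\sigma$.

*Step 1: an expander.* Take $D$ tables of $L$ buckets each. Assign each $i\in[M]$ one bucket in every table, independently and uniformly. Write $\Gamma(T)$ for the set of buckets assigned to $T\subset[M]$.

Fix $T$ of size $z\le2A$ and expose its $Dz$ choices in order. Each repeats an earlier bucket with conditional probability at most $z/L$. The probability of at least $\ell z$ repeats is therefore at most
$$
\binom{5\ell z}{\ell z}(z/L)^{\ell z}\le(5ez/L)^{\ell z}\le\Big(\frac{z}{4A}\Big)^{\ell z}.
$$
There are at most $(e\kappa A/z)^z$ such sets, and
$$
\sum_{z=1}^{2A}\Big[\frac{e\kappa}4\Big(\frac z{4A}\Big)^{\ell-1}\Big]^z\le\sum_{z\ge1}(e/8)^z<1 .
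$$
We may thus fix an assignment with
$$
|\Gamma(T)|\ge4\ell|T|\quad\text{whenever }|T|\le2A.\tag{6}
$$

The *load vector* of $w\subset[M]$ counts its elements in each bucket. Since $D\ge10$, the number of load vectors of sets of size $k_0$ is at most
$$
\binom{k_0+L}{L}^D\le\big(e(D^2+1)\big)^{LD}\le2^{k_0}.
$$
Hence some family $W_0$ of such sets shares one load vector and has $|W_0|\ge(M/k_0)^{k_0}2^{-k_0}=(2\sigma)^{k_0}$.

*Step 2: property (b) for $W_0$.* Let $u\in[0,\tau]^M$ have support $S$ with $|S|<A$. Starting from $T=S$, repeatedly add any $i\notin T$ that has more than $2\ell$ buckets in $\Gamma(T)$. If $|T|$ reached $2A$, we would have
$$
|\Gamma(T)|\le5\ell|S|+3\ell(2A-|S|)<8\ell A,
$$
contradicting (6). The process therefore stops with $|T|<2A$.

By (6) and Hall's theorem, there are disjoint sets $P_j\subset\Gamma(\{j\})$ of size $4\ell$, one for each $j\in T$. Give each bucket in $P_j$ the weight $u_j/(4\ell)$, and give all other buckets weight zero. Write the total weight of $\Gamma(\{i\})$ as $u_i+e_i$.

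For $i\in T$, only the $\ell$ buckets outside $P_i$ contribute to $e_i$. For $i\notin T$, we have $u_i=0$ and at most $2\ell$ buckets contribute. In both cases $0\le e_i\le\tau/2$. Put $u'_i=\tau/2-e_i$. For $w\in W_0$,
$$
(u-u')^\top w=\sum_{i\in w}(u_i+e_i)-k_0\tau/2 .
$$
This depends only on the load vector of $w$, so it is constant on $W_0$.

*Step 3: property (a).* Let $W_Z=\{w\in W_0:Z\subset w\}$, and choose $Z$ to maximize $\sigma^{|Z|}|W_Z|$. Then $|Z|\le k_0$, and comparison with the empty set gives $|W_Z|\ge2^{k_0}\ge2$. Obtain $W$ from $W_Z$ by removing the coordinates in $Z$, and set $m=M-|Z|$ and $k=k_0-|Z|$.

Maximality gives $|W_{Z\cup J}|\le\sigma^{-|J|}|W_Z|$ for $J$ disjoint from $Z$, which is (a). Property (b) persists: extend $u$ by zeros and note that the removed coordinates are constant on $W_Z$.

Finally, suppose $k<A$. Choose distinct $w,w'\in W$ and apply (b) with $\tau=1$ to the indicator $u$ of $w\setminus w'$. Then
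$$
0<|w\setminus w'|=u^\top(w-w')=u'^\top(w-w')\le|w\setminus w'|/2,
$$
a contradiction. ∎

### A.3. Proof of Lemma 2

While the scale equals $\tau$, each coordinate is deleted at most once. These deletions total at most $m\tau$ and lower $f(w)$ by at most $k\tau$ for each $w\in W$. The distinct scales sum to at most $1/(2k)$. Hence all deletions total at most $m/(2k)\le\kappa/2$. Moreover, $f(w)$ is nonincreasing along the cycle, starts in $[-\eta,0]$, and falls by at most $1/2$.

There are at most $m-A+1<m$ consecutive deletions, so the $N\ge4dm$ search steps include at least $4d$ halvings. The final label therefore varies over the cube by at most
$$
m2^{-4d}/4<\eta^216^{-m}/4<\eta,
$$
where we used $m\le d/4$. This also gives the lower bound on the final label.

Just before the first halving, $b=-1/4$ and fewer than $A$ coefficients are nonzero. By Lemma 1(a), the mean of that label over $W$ is at most $-\frac14+\frac{A}{4k\sigma}\le-\frac7{32}$. By monotonicity, the final label is at most $-7/32$ at some point of $W$. It is therefore at most $-7/32+\eta$ on the whole cube. ∎

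### A.4. Proof of Lemma 3

*Step 1: optimal reports.* Fix $w\in W$, a final label $f$, and bits $x_{>i}$. Let $y=(w_{\le i},x_{>i})$, and let $z\ne y$ be another completion of $x_{>i}$. If $z$ first differs from $w$ at index $j\le i$, then
$$
|t(z)-t(w)|\ge\tfrac23\eta4^{-j}\ge\tfrac23\eta4^{-i},\qquad |t(y)-t(w)|\le\tfrac13\eta4^{-i}.
$$
Since $t(w)\le4/3$, the penalty in (4) is larger at $z$ than at $y$ by at least $\eta^216^{-m}/4$. By Lemma 2, this exceeds the variation of $f$. Thus $\Phi_f^\rho(y)>\Phi_f^\rho(z)$ at $\rho=1/t(w)$. These finitely many strict inequalities persist in a neighborhood of $1/t(w)$. Fix $\rho\in[1/2,3/2]$ in that neighborhood.

*Step 2: action values.* Consider $(s,a)$ in layer $h$. Let $f$ be the most recent label and $x_{>i}$ the reported bits once action $a$ has been taken. In particular, $i=m$ when $h\le N$. We claim that
$$
Q^\rho(s,a)=\Phi_f^\rho(w_{\le i},x_{>i})-\frac hH\Big(\frac18-\rho\Big).\tag{7}
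$$
For $h\ge N$ no bonuses remain, and (7) follows from Step 1. For $h<N$, backward induction gives
$$
Q^\rho(s,a)=\frac{1/8-\rho}H+\Delta_{s'}(w)+\max_{a'}\Phi^\rho_{f^{a'}}(w)-\frac{h+1}H\Big(\frac18-\rho\Big),
$$
and (3) reduces this to (7). At $h=0$ we obtain
$$
V^\rho(s_{\rm ref})=\Phi^\rho_{f_0}(w)=t(w)\big(1-\rho\,t(w)\big).
$$
Hence $\rho^*=1/t(w)$.

*Step 3: features.* Put $\alpha_i=1+\eta\sum_{j\le i}4^{-j}w_j$ and $v=\eta\sum_{j>i}4^{-j}x_j$. Expanding (7) gives
$$
\begin{aligned}
Q^\rho(s,a)={}&\Big(1+2v+b+\sum_{j>i}u_jx_j-\frac h{8H}\Big)+\sum_{j\le i}\big(2\eta4^{-j}+u_j\big)w_j\\
&+\Big(\frac hH-v^2\Big)\rho-2v\,\rho\alpha_i-\rho\alpha_i^2 .
\end{aligned}
$$
Since $\alpha_0=1$, this is linear in
$$
\omega=\big(1,\ \rho,\ (w_j,\ \rho\alpha_j,\ \rho\alpha_j^2)_{j=1}^m\big)\in[-2,2]^{3m+2},
$$
with coefficients that depend only on $(s,a)$. We take these coefficients as the features.

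By Lemma 2, $b=f(w)-u^\top w\in[-\frac34-\eta,0]$. The sum over $j>i$ occurs only for final labels and is at most $\eta$. All features therefore lie in $[-2,2]$. Since $3m+3\le d$, we may append a constant feature with weight zero and pad with zeros. ∎

### A.5. Proof of Theorem 1

The structural claims follow from the construction and Lemma 3. Since $\rho^*-1/10\ge63/64-1/10>7/8$, it suffices to bound the probability of outputting a policy with ratio at least $7/8$.

Draw $w$ uniformly from $W$ and fix the agent's random seed. Run the agent for at most $n(d,A)$ queries against the model in which all bonuses are zero. Let $\pi$ be its output, chosen arbitrarily if it gives none. Neither these queries nor $\pi$ depend on $w$.

By Lemma 1(a), each query has a different answer in $\mathcal M_w$ with probability at most $\sigma^{-A}$. With probability at least $3/4$, all answers coincide and the agent also outputs $\pi$ in $\mathcal M_w$.

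By Lemma 2, the reward of any cycle apart from bonuses is at most $1-\frac7{32}+2\eta\le\frac{13}{16}$. Its cost is at least 1. Therefore $\rho(\pi)\ge7/8$ in $\mathcal M_w$ requires
$$
G(w):=\mathbb E_\pi\Big[\sum_{s\text{ in a cycle}}\Delta_s(w)\Big]\ge\frac1{16}.
$$
The distribution of cycles under $\pi$ does not depend on $w$. On a fixed cycle, $\mathbb E_w\Delta_s(w)$ is at most $\sigma^{-A}$ times the coefficient deleted at $s$. Lemma 2 gives $\mathbb E_wG(w)\le\kappa\sigma^{-A}/2$. By Markov's inequality,
$$
\Pr\big(G(w)\ge1/16\big)\le8\kappa\sigma^{-2}\le1/4 .
$$
The agent thus succeeds with probability at most $1/2$. Averaging over seeds shows that the same bound holds for some fixed $w$. ∎

### A.6. Proof of Corollary 1

Every state leads to the last layer, and every state of the last layer can move to any state, including itself. This gives irreducibility and aperiodicity.

Let $\nu$ be the restart distribution. By the renewal-reward theorem, the ratio of a policy is its expected reward between restarts divided by its expected cost between restarts. As $\xi\to0$, this converges to the original ratio, uniformly in $w$ and the policy. For small $\xi$, the new optimal ratio $\rho_\xi^*$ thus lies in the neighborhood of Lemma 3. Also, every $1/10$-optimal policy has ratio at least $7/8$ in the original instance.

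Optimality of $\rho^*_\xi$ means that $\sum_s\nu(s)V^{\rho^*_\xi}(s)=0$, with $V^\rho$ as in (2). Hence $Q^{\rho_\xi^*}$ solves the new average-reward optimality equation with gain zero. Solutions are unique up to an additive constant (Abounadi et al., 2001), so all of them are linear in $\phi$.

The restarts are independent of $w$ and can be included in the agent's seed. The proof of Theorem 1 then applies. ∎

### A.7. Proof of Theorem 2

*(a)* For each observed transition, record the polynomial
$$
P(\omega,\rho)=\prod_{a'}\Big(r(s,a)-\rho\,c(s,a)+\phi(s',a')^\top\omega-\phi(s,a)^\top\omega\Big).
$$
In the last layer, record $r(s,a)-\rho\,c(s,a)-\phi(s,a)^\top\omega$ instead. All these polynomials vanish at $(\omega^*,\rho^*)$.

In each round, choose $(\omega,\rho)\in[-2,2]^d\times[0,1]$ with $\rho$ as large as possible, subject to $\max_a\phi(s_{\rm ref},a)^\top\omega=0$ and the vanishing of all recorded polynomials. The feasible set is compact and contains $(\omega^*,\rho^*)$, so the maximum exists and $\rho\ge\rho^*$. Run one cycle greedily with respect to $\phi^\top\omega$.

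Suppose all $H$ new polynomials vanish at $(\omega,\rho)$. Then each step satisfies
$$
\phi(s,a)^\top\omega\le r(s,a)-\rho\,c(s,a)+\max_{a'}\phi(s',a')^\top\omega,
$$
without the maximum in the last layer. Summing shows that the cycle has ratio at least $\rho$. It is optimal, and we output a policy that follows it.

Otherwise, the span of the recorded polynomials has grown. This span is always a proper subspace of the polynomials of degree at most $A$ in $d+1$ variables. There are thus at most $\binom{d+A+1}{A}$ rounds.

*(b)* Let $L=\lceil\sqrt{H\log d/\log A}\rceil$, and divide the layers into $n=\lceil H/L\rceil$ consecutive blocks of length at most $L$. In the first layer of each block, choose pairs whose features form a basis of maximum volume for the span of that layer's features. By Cramer's rule, every feature in the layer has coefficients in $[-1,1]$ in this basis (Awerbuch & Kleinberg, 2008).

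Given a trial value $\rho$, estimate $Q^*$ in these layers, from last to first. From each basis pair, enumerate all paths through its block. Maximize the sum of $r-\rho c$ plus the estimated state value at the endpoint, using zero at the end of the cycle. Extend the estimates linearly to the layer.

Suppose $|\rho-\rho^*|\le\zeta$. The largest error $e_j$ at the start of block $j$ satisfies $e_j\le d(2\zeta+e_{j+1})$, with $e_{n+1}=0$. Hence $e_j\le4\zeta d^n$.

Now build a cycle from $s_{\rm ref}$, choosing the path through each block by the same enumeration. Every path is evaluated to within $6\zeta d^n$, so each block loses at most $12\zeta d^n$ relative to $V^*$. The sum of $r-\rho^*c$ over the cycle is therefore at least $-12n\zeta d^n$. Since its cost is at least 1, the cycle is $\epsilon$-optimal when $\zeta=\epsilon/(12nd^n)$.

Try every multiple of $\zeta$ in $[0,1]$ and return the best cycle found. Each trial uses at most $n(d+2)A^L$ queries. The bound follows from $n\le H$ and $A^Ld^n\le Ad\exp(2\sqrt{H\log A\log d})$. ∎

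### A.8. Proof of Corollary 2

The first statement follows from Theorems 1 and 2(a), since $\binom{d+A+1}A\le(6d/A)^A$ when $A<d$.

For the general lower bound, apply Theorem 1 with $d'=\lfloor\mu/2\rfloor$ and $A'=\lfloor d'/C\rfloor$, then pad the features and duplicate actions. This gives $8^{A'}/4=2^{\Omega(\mu)}$.

For the upper bound, use Theorem 2 with $\binom{d+A+1}A\le(d+A+1)^{\min\{A,d+1\}}$ and $\exp(2\sqrt{H\log A\log d})\le(dA)^{\sqrt H}$. ∎

### A.9. Proof of Theorem 3

We maintain finitely many candidate locations for $\rho^*$ and repeatedly find a query that contradicts many of them. Let $K=2^B$ and $n_0=8Kd^2H^2$.

*Step 1: candidates.* Construct the functions $q_{s,a}$ of Appendix A.1 with at most $d$ queries. They span a space $F$ of dimension at most $d$, and $q_{s,a}(\rho^*)=Q^*(s,a)$. Each use of (5) multiplies the number of common affine pieces by at most $A$, so there are at most $A^d$ pieces.

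Refine the pieces into *cells*, each a point or an open interval, on which every $q_{s,a}-q_{s,a'}$ and every $q_{s_{\rm ref},a}$ has constant sign in $\{-,0,+\}$. There are at most $4|\mathcal S|A^{d+2}$ cells. On each cell, the greedy actions are fixed and the residual of (5) at any pair is affine. Discard the cells on which $\max_aq_{s_{\rm ref},a}\ne0$. The cell containing $\rho^*$ remains.

Suppose $n\ge n_0$ cells remain, and let $X$ contain one point from each. Put $v=\lfloor n/n_0\rfloor\ge1$. We show that $H$ queries suffice to find a pair at which (5) fails at $v$ or more points of $X$.

*Step 2: a common partition.* Call a function *$h$-admissible* if it is a finite maximum of affine functions with slopes in $\{-j/K:1\le j\le2K(H-h)\}$. Such a function is convex, strictly decreasing, and has fewer than $2KH$ kinks.

We construct $Y\subset X$, partitioned into runs of consecutive points, with the following property:

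(∗) If $f\in F$ agrees with a $0$-admissible function at all but at most $n/(2d)$ points of $Y$, then $f$ is affine on every run.

Start with $Y=X$ as a single run. Whenever some $f$ violates (∗), delete its exceptional points and split the runs at the kinks of the admissible function. The subspace of functions in $F$ that are affine on every run then grows strictly, so this happens at most $d$ times. At the end, $|Y|\ge n/2$ and the number $p$ of runs is at most $2KHd$. In particular,
$$
2Hvp\le n/(2d).\tag{8}
$$

Let $Y_j$ be $Y$ with the first $j$ and last $j$ points of every run removed. Call $(s,a)$ in layer $h$ *regular* if $q_{s,a}$ agrees with an $h$-admissible function on $Y_{(H-h)v}$. Deciding regularity requires no queries.

*Step 3: regularity propagates backward.* Suppose (5) fails at fewer than $v$ points of $X$ for a pair $(s,a)$ in layer $h$. Suppose also that $h=H-1$ or that all pairs at $s'$ are regular. We show that $(s,a)$ is regular.

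In the right side of (5), replace each $q_{s',a'}$ by its admissible function. Since $c(s,a)$ is a multiple of $1/K$ in $(0,2]$, this gives an $h$-admissible function $g$. With $j=(H-h-1)v$, the functions $q_{s,a}$ and $g$ agree at all but at most $v-1$ points of $Y_j$. They therefore agree at all but at most $2jp+v\le2Hvp$ points of $Y$. By (8) and (∗), $q_{s,a}$ is affine on every run.

Take $y\in Y_{j+v}$. Its run has at least $v$ points of $Y_j$ on each side of $y$. Thus $q_{s,a}=g$ at three or more points of the run, including one on each side of $y$. A convex function that meets a line at three points coincides with it between them. Hence $q_{s,a}(y)=g(y)$, as required.

*Step 4: finding a violation.* By (8), $|Y_{Hv}|\ge n/4\ge2$. If all pairs at $s_{\rm ref}$ were regular, $\max_aq_{s_{\rm ref},a}$ would be strictly decreasing on $Y_{Hv}$. It is zero there, so some pair at $s_{\rm ref}$ is irregular.

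Query that pair. By Step 3, either (5) fails at $v$ or more points, or the pair is not in the last layer and its successor state has an irregular pair. In the second case, repeat from that pair. This finds the required violation within $H$ queries.

*Step 5: counting.* In each cell whose chosen point violates (5), keep only the zero of the affine residual, if there is one. This never removes $\rho^*$.

Give each interval cell weight 2 and each point cell weight 1. The total weight is at most $2n$, and it drops by at least $v\ge n/(2n_0)$. After $O(n_0(d\log A+\log|\mathcal S|))$ rounds, fewer than $n_0$ cells remain. Run one greedy cycle for each remaining cell and return the best. The cell containing $\rho^*$ yields an optimal cycle. In total we use $O(Hn_0(d\log A+\log|\mathcal S|))$ queries. ∎
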